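\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\nt}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Cs}{\mathcal{C}_n^{sym}}
\newcommand{\sm}{\sigma^*_{\min}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\re}{Re}

\title[Random Circulant Matrices]{Random Circulant Matrices: The Tail of the Condition Number under Finite Variance}
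\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Cn$ be an $n\times n$ circulant matrix whose first row has i.i.d. real entries with zero mean and unit variance. We prove that, uniformly in $t>0$, its condition number satisfies
\[
\Prob{\kappa(\Cn)\geq t\sqrt{n\log n}}=(1+o(1))\big(1-e^{-1/(2t^2)}\big)+O(\rho_n^2+\pi_n).
\]
The term $\pi_n=O(n^{-1/2})$ comes from the eigenvalues at the frequencies $0$ and $n/2$, and it vanishes for random signs and odd $n$. The term $\rho_n$ is arithmetic. For any fixed $\delta\in(0,1/4)$ it is $\exp(-n^{1-\delta})$ if $n$ is a prime or twice a prime, and $(n/q)^{-(1-\delta)\varphi(q)/4}$ otherwise, where $q$ is the least divisor of $n$ greater than $2$. For random signs and odd composite $n$ this exponent is optimal up to $\delta$. For symmetric circulant matrices we prove the analogous formula, with threshold $tn\sqrt{\log n}$, main term $1-e^{-1/(\sqrt{\pi}t)}$ and error $O(\rho_n+\pi_n)$. We also find the lower tail of the minimum singular value in both models, and we bound it from above for all non--degenerate entries, with no moment assumption. The proofs use the reverse Minkowski theorem and an entropy growth estimate in rings of cyclotomic integers.
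\end{abstract}

\maketitle

\section{Introduction}

How close a random matrix comes to being singular is a basic question in probability and in numerical analysis. For an $n\times n$ matrix $A$, put
\[
\sigma_{\max}(A):=\max_{\|x\|_2=1}\|Ax\|_2,\qquad \sigma_{\min}(A):=\min_{\|x\|_2=1}\|Ax\|_2,\qquad \kappa(A):=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)},
\]
with $\kappa(A)=\infty$ when $A$ is singular. The logarithm of the {\it condition number} $\kappa(A)$ measures the precision lost in solving $Ax=b$. For a random matrix, the probability of a large loss is thus given by the upper tail of $\kappa$.

This tail is well understood when all the entries are independent. For i.i.d. sub--Gaussian entries with zero mean and unit variance, Rudelson and Vershynin \cite{RV} prove $\Prob{\sigma_{\min}\leq\varepsilon n^{-1/2}}\leq C\varepsilon+e^{-cn}$. Sah, Sahasrabudhe and Sawhney \cite{SSS} replace $C$ by $1+o(1)$, in line with a conjecture of Spielman and Teng. The first term in such a bound is the Gaussian one, and the second accounts for the singularity of discrete matrices. Our goal is a formula of this kind for circulant matrices, which have at most $n$ independent entries.

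For circulant matrices, Meckes \cite{Mec} shows that the singularity probability for random signs depends strongly on the divisors of $n$. Pan, Svadlenka and Zhao \cite{PSZ} treat Gaussian entries. Our starting point is the work of Manrique--Mir\'on \cite{Man}, which builds on \cite{BM1}. For centered entries with a moment generating function near zero, and under an anti--concentration condition, Theorem 2.10 in \cite{Man} states that
\begin{equation}\label{eq:old}
\Prob{\kappa(\Cn)>C_0\varepsilon^{-1}n^{a}\sqrt{n\log n}}=O\big((\varepsilon^2+\varepsilon)n^{-2a}+n^{-1/2+o(1)}\big),\qquad 0<a<1/4 .
\end{equation}
If only the variance is finite, the threshold there is larger by a factor $\sqrt{\log n}$ and the last term becomes $(\log n)^{-1/2}$. The same paper gives a bound of order $n^{1.01}\sqrt{\log n}$ in the symmetric case. Later, Barrera and Manrique--Mir\'on \cite{BM2} proved that, under a moment of order greater than $2$, $\sigma_{\min}(\Cn)$ has a Rayleigh limit and $\kappa(\Cn)/\sqrt{n\log n}$ has a Fr\'echet limit. Recently, Manrique \cite{Man2} obtained the rate $O((\log n)^{-A})$, for every $A$, in the Rayleigh limit under a third moment. The errors in these limit theorems are additive, so they do not give the order of any polynomially small tail probability.

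We show that, with zero mean and finite variance, the Fr\'echet law describes the tail with {\it relative} error $o(1)$, until two explicit error terms take over. For random signs and odd $n$, their size is close, on a logarithmic scale, to the probability that the matrix is singular. The result holds for all dimensions, and also for symmetric circulant matrices, whose condition number has order $n\sqrt{\log n}$. We do not address the conjecture on square Toeplitz matrices made in \cite{Man}.

By the Fourier method of Esseen and Hal\'asz \cite{Ess,Hal}, the problem is to control the $w\in\C$ for which the sequence $\re(w\zeta^j)$ is close to an integer sequence, where $\zeta$ is a root of unity. Estimates of this type for $w$ of polynomial size go back to Konyagin and Schlag \cite{KS}; see also \cite{CN}. We need them for $w$ of almost exponential size, and for roots of unity of every order. For small orders we apply the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS} to $\Z[\zeta]$. For large orders we count the bad points by adding many of them at random. Such a sum is almost determined by one complex number, so its entropy is small. On the other hand, we deduce from a theorem of Cohen and Zakharov \cite{CZ} that entropy in $\Z[\zeta]$ grows almost linearly with the number of summands. Finally, a random splitting of the entries shows that $\sigma_{\max}$ keeps its typical value on the rare event that $\sigma_{\min}$ is small.

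The paper is organized as follows. Section \ref{sec:main} states the results. Section \ref{sec:fourier} reduces them to an integral estimate, which is proved in Sections \ref{sec:small} and \ref{sec:large}. Section \ref{sec:min} treats the minimum singular value and Section \ref{sec:cond} the condition number. Appendices \ref{app:max} and \ref{app:arith} contain the facts we need about $\sigma_{\max}$ and about the divisors of $n$.

\section{Main results}\label{sec:main}

Let $\xi$ be a real random variable which is {\it non--degenerate}, i.e., not almost surely constant. We consider circulant matrices with first row $(\xi_0,\ldots,\xi_{n-1})$. In the non--symmetric matrix $\Cn$ these entries are independent copies of $\xi$. In the symmetric matrix $\Cs$ the entries $\xi_0,\ldots,\xi_{\lfloor n/2\rfloor}$ are independent copies of $\xi$, and $\xi_{n-j}=\xi_j$. In both cases the singular values are the moduli of the eigenvalues
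\[
\lambda_k=\sum_{j=0}^{n-1}\xi_j\omega^{jk},\qquad \omega:=e^{2\pi i/n},\quad 0\leq k<n,
\]
and $|\lambda_k|=|\lambda_{n-k}|$.

We fix $\delta\in(0,1/4)$, and $n$ is always large. Positive constants $C,c$ may change from line to line. They, and the rates in the $o(\cdot)$ terms, may depend on $\delta$, on the law of $\xi$ and on parameters declared to be fixed. They never depend on $\varepsilon$, $t$ or the frequency $k$.

\subsection{The error terms}
The eigenvalues $\lambda_0$ and, for even $n$, $\lambda_{n/2}$ are simple signed sums of the entries, and we keep them apart. Define
\[
\sm:=\min_{0<k<n/2}|\lambda_k|,\qquad \kappa^*:=\frac{\sigma_{\max}}{\sm},\qquad \pi_n:=\Prob{\min_{k\in\{0,n/2\}\cap\Z}|\lambda_k|<1},
\]
with $\kappa^*=\infty$ if $\sm=0$. The Kolmogorov--Rogozin inequality (see \cite{Ess}) gives $\pi_n=O(n^{-1/2})$. For random signs and odd $n$, the number $\lambda_0$ is an odd integer, so $\pi_n=0$.

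Let $q$ be the least divisor of $n$ greater than $2$, and let $\varphi$ be Euler's function. Put
\[
\rho_n:=\begin{cases}\exp(-n^{1-\delta}) & \text{if $n$ is a prime or twice a prime},\\[2pt] (n/q)^{-(1-\delta)\varphi(q)/4} & \text{otherwise}.\end{cases}
\]
In the second case $q\leq\sqrt n$. It follows that $\rho_n^2=O(n^{-1+\delta})$ for all $n$.

\subsection{Minimum singular value}
The upper bounds in the next two theorems need no moments.

\begin{theorem}[Non--symmetric circulant: Minimum singular value]\label{thm:min}
If $\xi$ is non--degenerate, then $\Prob{\sm(\Cn)\leq\varepsilon}\leq C(\varepsilon^2+\rho_n^2)$ for all $\varepsilon\geq0$. If $\xi$ has unit variance, then uniformly in $\varepsilon\geq0$,
\[
\Prob{\sm(\Cn)\leq\varepsilon}=(1+o(1))\big(1-e^{-\varepsilon^2/2}\big)+O(\rho_n^2).
\]
Both statements hold for $\sigma_{\min}$ with an additional error $O(\pi_n)$.
\end{theorem}

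\begin{theorem}[Symmetric circulant: Minimum singular value]\label{thm:minsym}
If $\xi$ is non--degenerate, then $\Prob{\sm(\Cs)\leq\varepsilon n^{-1/2}}\leq C(\varepsilon+\rho_n)$ for all $\varepsilon\geq0$. If $\xi$ has unit variance, then uniformly in $\varepsilon\geq0$,
\[
\Prob{\sm(\Cs)\leq\varepsilon n^{-1/2}}=(1+o(1))\big(1-e^{-\varepsilon/\sqrt{2\pi}}\big)+O(\rho_n).
\]
Both statements hold for $\sigma_{\min}$ with an additional error $O(\pi_n)$.
\end{theorem}

\subsection{Condition number}
The following are our main theorems.

\begin{theorem}[Non--symmetric circulant: Condition number]\label{thm:cond}
Suppose $\xi$ has zero mean and unit variance. Then, uniformly in $t>0$,
\[
\Prob{\kappa(\Cn)\geq t\sqrt{n\log n}}=(1+o(1))\big(1-e^{-1/(2t^2)}\big)+O(\rho_n^2+\pi_n).
\]
The same formula holds for $\kappa^*$ without the term $\pi_n$.
\end{theorem}

\begin{theorem}[Symmetric circulant: Condition number]\label{thm:condsym}
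Suppose $\xi$ has zero mean and unit variance. Then, uniformly in $t>0$,
\[
\Prob{\kappa(\Cs)\geq tn\sqrt{\log n}}=(1+o(1))\big(1-e^{-1/(\sqrt\pi t)}\big)+O(\rho_n+\pi_n).
\]
The same formula holds for $\kappa^*$ without the term $\pi_n$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:cond} improves the right side of \eqref{eq:old} to $O(\varepsilon^2n^{-2a}+n^{-1/2})$, for all $a\geq0$ and with only a second moment. For fixed $t$ it gives the Fr\'echet limit of \cite{BM2} without a higher moment. For unit variance and fixed $\varepsilon>0$, Theorem \ref{thm:minsym} gives $\Prob{\sigma_{\min}(\Cs)\leq\varepsilon n^{-0.51}}\sim\varepsilon n^{-0.01}/\sqrt{2\pi}$. Hence the factor $n^{-0.1}$ printed in Theorems 2.9 and 2.11 of \cite{Man} cannot be smaller than a multiple of $n^{-0.01}$.
\end{remark}

\begin{remark}\label{rem:sharp}
For random signs and odd composite $n$, we check in Appendix \ref{app:arith} that
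\[
\Prob{\sm(\Cn)=0}\geq(n/q)^{-(1+o(1))\varphi(q)/2},\qquad \Prob{\sm(\Cs)=0}\geq(n/q)^{-(1+o(1))\varphi(q)/4}.
\]
For these $n$ the exponent in $\rho_n$ is therefore optimal up to $\delta$, in all four theorems. For prime $n$ the error cannot be smaller than $2^{-n}$, since all the signs may agree. We do not prove the formulas with an error $e^{-cn}$.
\end{remark}

\section{From circulant matrices to resonant points}\label{sec:fourier}

We treat the two models together. Put $(\beta,\F)=(2,\C)$ in the non--symmetric case and $(\beta,\F)=(1,\R)$ in the symmetric case, so that $\lambda_k\in\F\simeq\R^\beta$. Let $\gamma:=\delta/10$, and let $\nt{x}$ be the distance from $x\in\R$ to $\Z$. The {\it order} of a frequency $k\in(0,n/2)$ is the order $d=n/\gcd(k,n)\geq3$ of $\omega^k$. We call it {\it small} if $d\leq n^{0.9}$ and {\it large} otherwise. We use freely that $n$ has $n^{o(1)}$ divisors and that $\varphi(d)=d^{1-o(1)}$.

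Fix $s\geq1$. Take distinct frequencies $k_1,\ldots,k_s\in(0,n/2)$, and write $\zeta_i=\omega^{k_i}$ and $\Lambda=(\lambda_{k_1},\ldots,\lambda_{k_s})$. For $w\in\C^s$, with Euclidean norm $|w|$, define
\[
x_j(w):=\re\sum_{i=1}^sw_i\zeta_i^j,\qquad M(w):=\sum_{j=0}^{n-1}\nt{x_j(w)}^2 .
\]
For $w\in\F^s$ we have $\re(w\cdot\Lambda)=\sum_jt_j\xi_j$, where $j$ runs over the independent entries. Here $t_j=x_j(w)$, except that $t_j=2x_j(w)$ for $0<j<n/2$ in the symmetric case. Put
\[
\chi(t):=\E e^{2\pi it\xi},\qquad Q(w):=\sum_j\big(1-|\chi(t_j)|\big),
\]
so that $|\E e^{2\pi i\re(w\cdot\Lambda)}|\leq e^{-Q(w)}$. We recall Esseen's inequality \cite{Ess,Hal}: any random vector $V\in\F^s$ satisfies
\begin{equation}\label{eq:esseen}
\sup_y\Prob{|V-y|\leq r}\leq Cr^{\beta s}\int_{w\in\F^s,\ |w|\leq1/r}\big|\E e^{2\pi i\re(w\cdot V)}\big|\,dw .
\end{equation}

\begin{lemma}\label{lem:char}
There are $K\geq1$ and a random variable $\Theta\in[1/K,K]$, not depending on $n$, with the following property. For every $\theta\in(0,1]$ there is $b=b(\theta)\in(0,1]$ such that
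\[
e^{-\theta Q(w)}\leq3\Phi_b(w)\quad(w\in\F^s),\qquad\text{where }\Phi_b(w):=\E e^{-bM(\Theta w)}.
\]
\end{lemma}

\begin{proof}
If $\xi'$ is an independent copy of $\xi$, then
\[
1-|\chi(t)|\geq\tfrac12(1-|\chi(t)|^2)=\E\sin^2(\pi t(\xi-\xi'))\geq4\E\nt{t(\xi-\xi')}^2 .
\]
Choose $K$ so that $|\xi-\xi'|\in[1/K,K/2]$ with probability $p>0$, and let $Y$ have the law of $|\xi-\xi'|$ given this event. With $\Theta=2Y/\beta$, in both models $\sum_j\nt{t_jY}^2\geq\frac12M(\Theta w)-\frac14$. Thus $Q(w)\geq p\,\E M(\Theta w)-1$, and Jensen's inequality gives the claim with $b=p\theta$.
\end{proof}

\begin{definition}
A point $w\in\C^s$ is {\it resonant} if $M(w)<n|w|^2/2$. We write $J_b(R)$ for the integral of $e^{-bM(w)}$ over the resonant $w\in\F^s$ with $|w|\leq R$.
\end{definition}

Splitting the expectation according to whether $\Theta w$ is resonant, we get
\begin{equation}\label{eq:split}
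\Phi_b(w)\leq e^{-bn|w|^2/(2K^2)}+\Phi_b^{res}(w),\qquad\int_{|w|\leq R}\Phi_b^{res}(w)\,dw\leq K^{\beta s}J_b(KR).
\end{equation}
Write $x_j(w)=m_j+e_j$ with $m_j\in\Z$ and $-\frac12\leq e_j<\frac12$. Then $M(w)=\sum_je_j^2$.

\begin{lemma}\label{lem:nonzero}
If $w$ is resonant, then $\sum_{j=0}^{n-1}m_j\zeta_i^{-j}\neq0$ for some $i$.
\end{lemma}

\begin{proof}
The $2s$ roots of unity $\zeta_i^{\pm1}$ are distinct, so $\sum_jx_j(w)\zeta_i^{-j}=nw_i/2$. If the conclusion fails, then $|\sum_je_j\zeta_i^{\pm j}|=n|w_i|/2$ for all $i$, and Bessel's inequality gives $M(w)\geq n|w|^2/2$.
\end{proof}

The next proposition is our main estimate. Define
\[
R_d:=\begin{cases}n^{-1/2}\,(n^{1-2\gamma}/d)^{\varphi(d)/4}&\text{if $d$ is small},\\[2pt]\exp(d^{1-\gamma})&\text{if $d$ is large}.\end{cases}
\]

\begin{proposition}[Resonant points are negligible]\label{prop:key}
Fix $b\in(0,1]$ and $A>0$.
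\begin{enumerate}
\item[(a)] If $s=1$ and the frequency has order $d$, then $J_b(R_d)\leq\exp(-n^c)$.
\item[(b)] If all $s$ frequencies have large order, then $J_b(n^A)\leq\exp(-n^c)$.
\end{enumerate}
\end{proposition}

When $s=1$ we write $\zeta=\zeta_1$. The sequences $x_j,m_j,e_j$ then have period $d$, and
\[
M(w)=\frac nd M_d(w),\qquad M_d(w):=\sum_{j=0}^{d-1}\nt{\re(w\zeta^j)}^2 .
\]

\section{Resonant points for small orders}\label{sec:small}

The following observation is the mechanism behind the canonical filtration of a lattice, due to Stuhler and Grayson \cite{Stu,Gra}. We use it here for covolumes, and in the next section for entropies.

\begin{lemma}\label{lem:sub}
Consider a family of subgroups of $\Q(\zeta)$ which is closed under sums, intersections and multiplication by $\zeta$. Let $F$ be a real function on it such that $F(\zeta V)=F(V)$ and $F(V+W)+F(V\cap W)\leq F(V)+F(W)$. If $F$ attains its minimum, then it does so at some $V$ with $\zeta V=V$.
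\end{lemma}

\begin{proof}
A sum of two minimizers is a minimizer. So if $V$ is a minimizer, then $V+\zeta V+\cdots+\zeta^{d-1}V$ is one too.
\end{proof}

\begin{theorem}[Reverse Minkowski theorem \cite{RS}]\label{thm:RS}
Let $\mathcal L$ be a Euclidean lattice of rank $N$ in which every nonzero sublattice has covolume at least $1$ in its span. Then
\[
\sum_{y\in\mathcal L\setminus\{0\}}\exp\big(-100\pi(\log N+2)^2\|y\|^2\big)\leq\tfrac12 .
\]
\end{theorem}

\noindent{\bf Proof of Proposition \ref{prop:key}(a) for small $d$.}
Let $R=R_d$ and $\varphi=\varphi(d)$. If $|w|\leq\frac12$ then $M(w)=n|w|^2/2$, so we may assume $R>\frac12$. For $h\in(\Z/d\Z)^\times$, let $\alpha\mapsto\alpha^{(h)}$ be the automorphism of $\Q(\zeta)$ sending $\zeta$ to $\zeta^h$. We give $\Z[\zeta]$ the Euclidean norm
\[
\|\alpha\|^2:=\frac{n^{-\gamma}}{d^2R^2}\sum_{h=\pm1}|\alpha^{(h)}|^2+\frac{n^{1-\gamma}}{d^2}\sum_{h\neq\pm1}|\alpha^{(h)}|^2 .
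\]
The squared covolume is the product of the $\varphi$ weights and the absolute discriminant. The latter is $d^\varphi\prod_{p\mid d}p^{-\varphi/(p-1)}\geq(dn^{-\gamma})^\varphi$, since $p^{1/(p-1)}\leq2$ and $\prod_{p\mid d}2=n^{o(1)}$. So the squared covolume is at least
\[
(dn^{-\gamma})^\varphi\,\frac{n^{-2\gamma}}{d^4R^4}\left(\frac{n^{1-\gamma}}{d^2}\right)^{\varphi-2}=\frac1{n^2R^4}\left(\frac{n^{1-2\gamma}}d\right)^{\varphi}=1 .
\]

For a $\Q$-subspace $V\subset\Q(\zeta)$, let $F(V)$ be the logarithm of the covolume of $V\cap\Z[\zeta]$, with $F(0)=0$. This function is submodular, and it attains its minimum because only finitely many sublattices have covolume at most $1$; see \cite{Gra}. Multiplication by $\zeta$ is an isometry. By Lemma \ref{lem:sub} the minimum is attained at an ideal of the field $\Q(\zeta)$, that is, at $0$ or at $\Q(\zeta)$. Hence $F\geq0$. Thus Theorem \ref{thm:RS} applies, and also $\|\alpha\|\geq1$ for all nonzero $\alpha\in\Z[\zeta]$.

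Let $w$ be resonant with $|w|\leq R$, and put $\alpha=\sum_{j<d}m_j\zeta^{-j}$. By Lemma \ref{lem:nonzero}, $\alpha\neq0$. We have $|\alpha-dw/2|\leq d/2$. So $|\alpha|\leq2dR$, and the $w$ giving a fixed $\alpha$ lie in a disc of radius $1$. For $h\neq\pm1$ we have $\alpha^{(h)}=-\sum_{j<d}e_j\zeta^{-hj}$, and Parseval's identity gives $\sum_{h\neq\pm1}|\alpha^{(h)}|^2\leq dM_d(w)$. Therefore $\|\alpha\|^2\leq n^{-\gamma}(8+M(w))$, and
\[
J_b(R)\leq C\sum_{\alpha\neq0}e^{-bn^\gamma\|\alpha\|^2}\leq Ce^{-bn^\gamma/2}\sum_{\alpha\neq0}e^{-bn^\gamma\|\alpha\|^2/2}\leq Ce^{-bn^\gamma/2}.
\]
\hfill$\Box$

\section{Resonant points for large orders}\label{sec:large}

\subsection{A pointwise bound}
The first lemma is a variant of Pisot's argument with Hankel determinants \cite{Pis}. It is close in spirit to a lemma of Konyagin \cite{Kon}.

\begin{lemma}\label{lem:rank}
Let $d_i$ be the order of $k_i$. If $w\in\C^s$ is resonant, then
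\[
1+M(w)\geq c\,\frac{\min_i\varphi(d_i)}{\log(2+|w|)} .
\]
\end{lemma}

\begin{proof}
Consider the integer matrix $\mathbf M=(m_{j+l})_{j,l\in\Z/n\Z}$. Its rank is the number of $n$-th roots of unity $z$ with $\sum_jm_jz^{-j}\neq0$. By Lemma \ref{lem:nonzero} and Galois conjugation, this is at least $\min_i\varphi(d_i)$.

Call an $h\times h$ submatrix {\it light} if it is non--singular and the sum of $e_{j+l}^2$ over its positions is at most $h/2$. The empty submatrix counts as light. The matrix $(x_{j+l}(w))$ has rank at most $2s$. Hence the $(i+2s)$-th singular value of a submatrix of $\mathbf M$ is at most the $i$-th singular value of the same submatrix of $(e_{j+l})$. If a light submatrix has size $h\geq6s$, the inequality of arithmetic and geometric means gives
\[
1\leq|\det|\leq\big(h(s|w|+1)\big)^{2s}\left(\frac{h/2}{h-2s}\right)^{(h-2s)/2}\leq\big(h(s|w|+1)\big)^{2s}(3/4)^{h/3}.
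\]
So every light submatrix has size $h\leq C\log(2+|w|)$.

Take a light submatrix of maximal size $h$, with row set $I$ and column set $I'$. Delete from $\mathbf M$ the rows $j\notin I$ with $\sum_{l\in I'}e_{j+l}^2>\frac18$, and the columns $l\notin I'$ with $\sum_{j\in I}e_{j+l}^2>\frac18$. This removes at most $8hM(w)$ rows and at most $8hM(w)$ columns. Adding one remaining row and one remaining column to our submatrix increases the sum of the $e_{j+l}^2$ by at most $\frac18+\frac18+\frac14=\frac12$. By maximality every such enlargement is singular, so the remaining matrix has rank $h$. Thus $\operatorname{rank}\mathbf M\leq h+16hM(w)$, and the lemma follows.
\end{proof}

If all orders are large and $|w|\leq n^A$, the lemma gives $M(w)\geq n^{0.8}$ at resonant points. This proves Proposition \ref{prop:key}(b). For part (a) the region of integration is too big for a pointwise bound, and we have to count.

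\subsection{Growth of entropy}
All random variables in this subsection take finitely many values, and $H$ denotes Shannon entropy. For independent $A,B$ in an abelian group, put
\[
\D(A;B):=H(A)+H(B)-H(A+B)=H(A\mid A+B)=H(B\mid A+B).
\]
Let $\psi$ be a group homomorphism. Let $A_u$ and $B_v$ be $A$ and $B$ conditioned on $\psi A=u$ and $\psi B=v$. By the chain rule, $H(A\mid A+B)\leq H(\psi A\mid\psi A+\psi B)+H(A\mid A+B,\psi A,\psi B)$. Hence
\begin{equation}\label{eq:fibre}
\D(A;B)\leq\D(\psi A;\psi B)+\E_{u,v}\D(A_u;B_v)\leq\D(\psi A;\psi B)+H(B\mid\psi B),
\end{equation}
where $u,v$ are independent with the laws of $\psi A,\psi B$.

We use the theorem of Cohen and Zakharov on moderate doubling in the following form; see \cite[Corollary 1.3]{CZ}. It builds on the proof of Marton's conjecture by Gowers, Green, Manners and Tao \cite{GGMT}.

\begin{theorem}[Cohen--Zakharov]\label{thm:CZ}
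For every $\eta>0$ there is $L=L(\eta)>0$ with the following property. For any independent random variables $A,B$ in a finite-dimensional vector space over $\F_2$, there is a subspace $V$ with $\dim V\leq L\,(H(A)+H(B))$ and
\[
\D(A;B)\leq H(A\mid A\bmod V)+\eta\,(H(A)+H(B)).
\]
\end{theorem}

We transfer this to $\Z[\zeta]$. The idea of reducing a torsion-free group modulo $2$ repeatedly comes from Green, Manners and Tao \cite{GMT}. The way we combine the subspaces attached to different fibres is adapted from the local-to-global argument in \cite{CZ}.

\begin{theorem}[Entropy growth in cyclotomic integers]\label{thm:growth}
For every $\eta\in(0,1)$ there is $c(\eta)>0$ such that the following holds. Let $\zeta$ be a root of unity of order $d$, and let $X,X'$ be i.i.d. in $\Z[\zeta]$. If $\zeta X$ has the same law as $X$ and $H(X)<c(\eta)\varphi(d)$, then
\[
H(X+X')\geq(2-\eta)H(X).
\]
\end{theorem}

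\begin{proof}
Put $\eta_1=\eta/5$, $L=L(\eta_1)$, $\nu_1=\eta_1/L$ and $c(\eta)=\nu_2=\eta_1\nu_1$. For a subgroup $\fa\subset\Z[\zeta]$ write $h(\fa)=H(X\bmod\fa)$ and $g(\fa)=\D(X\bmod\fa;X'\bmod\fa)$. We claim that every nonzero ideal $\fa$ strictly contains a nonzero ideal $\fb$ such that
\begin{equation}\label{eq:step}
g(\fb)-g(\fa)\leq\eta\,(h(\fb)-h(\fa)).
\end{equation}
Granting this, we get a strictly decreasing chain of ideals starting at $\Z[\zeta]$, where $g=h=0$. A nonzero element lies in only finitely many ideals. So, far enough along the chain, reduction is injective on the supports of $X$ and of $X+X'$. Summing \eqref{eq:step} gives $\D(X;X')\leq\eta H(X)$, which is the theorem.

To prove the claim, minimize $F(\fb)=h(\fb)+\nu_2\dim_{\F_2}(\fb/2\fa)$ over the subgroups with $2\fa\subset\fb\subset\fa$. This function is submodular, by submodularity of entropy, and $F(\zeta\fb)=F(\fb)$. By Lemma \ref{lem:sub} some minimizer $\fb$ is an ideal. It is not $\fa$, because $F(2\fa)\leq H(X)<\nu_2\varphi(d)\leq F(\fa)$.

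Apply \eqref{eq:fibre} with $A=X\bmod\fb$, $B=X'\bmod\fb$, and $\psi$ the reduction modulo $\fa$. After translations, the fibres $A_u,B_v$ take values in the $\F_2$-vector space $G=\fa/\fb$. We have
\[
g(\fb)-g(\fa)\leq\E_{u,v}\D(A_u;B_v),\qquad\E_uH(A_u)=\E_vH(B_v)=h(\fb)-h(\fa)=:\Delta .
\]
For every subspace $W=\mathfrak c/\fb$ of $G$, the minimality of $\fb$ gives
\begin{equation}\label{eq:global}
\E_vH(B_v\mid B_v\bmod W)=h(\fb)-h(\mathfrak c)\leq\nu_2\dim W .
\end{equation}
For each $u$, choose a subspace $W_u\subset G$ which minimizes $H(A_u\bmod W)+\nu_1\dim W$. Then $\dim W_u\leq H(A_u)/\nu_1$, and
\[
H(A_u\bmod W_u\mid A_u\bmod V)\leq\nu_1\dim(V/W_u)\qquad\text{for all }V\supset W_u .
\]
Now use \eqref{eq:fibre} with reduction modulo $W_u$, and then Theorem \ref{thm:CZ} in $G/W_u$. This gives
\[
\D(A_u;B_v)\leq(\nu_1L+\eta_1)\big(H(A_u)+H(B_v)\big)+H(B_v\mid B_v\bmod W_u).
\]
Since $W_u$ does not depend on $v$, we can average over $v$ using \eqref{eq:global}, and then over $u$. We get
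\[
\E_{u,v}\D(A_u;B_v)\leq(2\nu_1L+2\eta_1+\nu_2/\nu_1)\Delta=\eta\Delta ,
\]
which proves \eqref{eq:step}.
\end{proof}

\subsection{Counting}
In this subsection $s=1$, the order $d$ is large, and $R=R_d=\exp(d^{1-\gamma})$.

\begin{lemma}\label{lem:count}
Let $1\leq u\leq d^{1-\gamma/2}$. Let $\mathcal N$ be a nonempty subset of $\{w\in\C:|w|\leq R,\ M_d(w)\leq u\}$ whose points are at mutual distance at least $5$. Then $\log|\mathcal N|\leq u\,d^{-\gamma/22}$.
\end{lemma}

\begin{proof}
Choose a power of two $\ell\in[1,d]$ such that $\mu:=\ell u/d$ lies in $(\frac12d^{-\gamma/2},d^{-\gamma/2}]$, and put $\tau=\mu^{1/5}$. Let $W=\pm\zeta^JW_0$, where the sign, $J\in\Z/d\Z$ and $W_0\in\mathcal N$ are uniform and independent. The variables $\re(W\zeta^j)$ all have the same law. A variable $x$ with this law is symmetric, and $\E\nt{x}^2\leq u/d$.

{\it Step 1: Rounding.} Let $\theta\in[\frac13,\frac23]$. If $\nt{x+\theta}\leq2\tau$, then $\nt{x}\geq\frac16$, and this has probability at most $36u/d$. For a given $x$, the set of such $\theta$ has measure at most $4\tau$. By averaging, we can fix $\theta$ so that
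\begin{equation}\label{eq:cut}
\Prob{\nt{x+\theta}\leq2\tau}\leq C\tau u/d .
\end{equation}
Put $f(x)=x-\lfloor x+\theta\rfloor$. If $\nt x<\frac13$, then $f(x)$ is $x$ minus its nearest integer. Hence $|f(x)|\leq2\nt x$ always, and by symmetry $|\E f(x)|\leq9u/d$. Define
\[
\alpha(w):=\sum_{j=0}^{d-1}\big\lfloor\re(w\zeta^j)+\theta\big\rfloor\,\zeta^{-j}\in\Z[\zeta].
\]
Then $\alpha(\zeta w)=\zeta\alpha(w)$ and $|\alpha(w)-dw/2|\leq d$. So, given the sign and $J$, the value $\alpha(W)$ determines $W_0$. Let $W_1,\ldots,W_\ell$ be independent copies of $W$, and let $S_i=\alpha(W_1)+\cdots+\alpha(W_i)$. The law of each $S_i$ is invariant under multiplication by $\zeta$, and $H(S_1)\geq\log|\mathcal N|$.

{\it Step 2: Carries are rare.} Let $\widetilde W$ be a point of $\tau\Z[\sqrt{-1}]$ nearest to $W_1+\cdots+W_\ell$, and put
\[
D_j:=\sum_{i=1}^\ell\big\lfloor\re(W_i\zeta^j)+\theta\big\rfloor-\big\lfloor\re(\widetilde W\zeta^j)+\theta\big\rfloor .
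\]
We show that $\Prob{D_j\neq0}\leq C\mu^{6/5}$. Write $y_i=\re(W_i\zeta^j)$. These are independent copies of $x$, and $D_j=0$ whenever
\begin{equation}\label{eq:nocarry}
\theta+\sum_{i=1}^\ell f(y_i)\in(\tau,1-\tau).
\end{equation}

Suppose that \eqref{eq:nocarry} fails and $\nt{y_i}>\tau$ for some $i$. Since $\theta+f(y_i)$ is the fractional part of $y_i+\theta$, either $\nt{y_i+\theta}\leq2\tau$ or $|T_i|>\tau$, where $T_i=\sum_{l\neq i}f(y_l)$. The variable $T_i$ is independent of $y_i$, and $\E T_i^2\leq4\mu+81\mu^2$. By \eqref{eq:cut} and Chebyshev's inequality, this case has probability at most
\[
C\ell\left(\frac{\tau u}d+\frac u{d\tau^2}\cdot\frac\mu{\tau^2}\right)=C(\mu\tau+\mu^2\tau^{-4})\leq C\mu^{6/5}.
\]

Suppose instead that \eqref{eq:nocarry} fails and $\nt{y_i}\leq\tau$ for all $i$. Then $\sum_if(y_i)\mathbf 1\{\nt{y_i}\leq\tau\}$ has modulus at least $\frac14$. Its terms are independent, symmetric and bounded by $\tau$, so its fourth moment is at most $\tau^2\mu+3\mu^2$. This case has probability at most $C\mu^{7/5}$.

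{\it Step 3: Entropy.} Each $D_j$ is an integer of modulus at most $\ell+2$, so Step 2 gives $H(D_j)\leq C\mu^{6/5}\log d$. The point $\widetilde W$ takes at most $C(\ell R/\tau)^2$ values. Since $\widetilde W$ and $D_0,\ldots,D_{d-1}$ determine $S_\ell$,
\[
H(S_\ell)\leq C\big(d^{1-\gamma}+d\mu^{6/5}\log d\big)\leq\mu d\cdot d^{-\gamma/11}=\ell u\,d^{-\gamma/11}.
\]
Take $\eta=\gamma/22$. For $i\leq\ell$ we have $H(S_i)\leq H(S_\ell)\leq d^{1-\gamma/2}<c(\eta)\varphi(d)$. So Theorem \ref{thm:growth} applies to $S_1,S_2,S_4,\ldots,S_{\ell/2}$. As $2-\eta\geq2^{1-\eta}$, it gives $H(S_\ell)\geq\ell^{1-\eta}\log|\mathcal N|$. Therefore $\log|\mathcal N|\leq u\,\ell^\eta d^{-\gamma/11}\leq u\,d^{-\gamma/22}$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:key}(a) for large $d$.}
Let $U=\lfloor d^{1-\gamma/2}\rfloor$. Taking a maximal set $\mathcal N$ in Lemma \ref{lem:count}, we see that $\{w\in\F:|w|\leq R,\ M_d(w)\leq u\}$ has measure at most $Ce^{bu/4}$ for $1\leq u\leq U$. Hence
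\[
\int_{|w|\leq R}e^{-bM_d(w)/2}\,dw\leq C\sum_{u=1}^Ue^{bu/4}e^{-b(u-1)/2}+CR^2e^{-bU/2}\leq C .
\]
By Lemma \ref{lem:rank}, the resonant points with $|w|\leq R$ have $M(w)\geq d^{\gamma/2}$. Since $M\geq M_d$, we conclude that $J_b(R)\leq C\exp(-bd^{\gamma/2}/2)$. \hfill$\Box$

\section{Proof of Theorems \ref{thm:min} and \ref{thm:minsym}}\label{sec:min}

From now on $r$ and $\varepsilon$ are related by
\[
r=\varepsilon n^{(\beta-2)/2},\qquad\text{so that}\qquad(r/\sqrt n)^\beta=\varepsilon^\beta/n .
\]
Put $a_2=1/2$ and $a_1=1/\sqrt{2\pi}$. Both theorems concern $\Prob{\sm\leq r}$, and the main term is $1-\exp(-a_\beta\varepsilon^\beta)$.

Let $k$ have order $d$. If $r\geq K/R_d$, then \eqref{eq:esseen}, Lemma \ref{lem:char}, \eqref{eq:split} and Proposition \ref{prop:key}(a) give $\Prob{|\lambda_k|\leq r}\leq C(r/\sqrt n)^\beta$. By monotonicity in $r$, for all $r\geq0$,
\begin{equation}\label{eq:one}
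\Prob{|\lambda_k|\leq r}\leq C\varepsilon^\beta/n+C(\sqrt nR_d)^{-\beta}.
\end{equation}
Summing over $k$ and using Lemma \ref{lem:div}, we get
\begin{equation}\label{eq:upper}
\Prob{\sm\leq r}\leq C(\varepsilon^\beta+\rho_n^\beta)
\end{equation}
for every non--degenerate $\xi$. This is the upper bound in both theorems.

In the rest of this section $\xi$ has unit variance. Adding a constant to all entries does not change $\lambda_k$ for $k\neq0$, so in the study of $\sm$ we may assume $\E\xi=0$.

\begin{lemma}[Local limit theorem]\label{lem:llt}
Fix $s$ and $A$. Let $k_1,\ldots,k_s\in(0,n/2)$ be distinct and of large order. Suppose that $n^{-A}\leq r\leq A$, or that $s=1$ and $\rho_n/\sqrt n\leq r\leq A$. Then, uniformly,
\[
\Prob{|\lambda_{k_i}|\leq r\text{ for all }i}=(1+o(1))\big(2a_\beta\varepsilon^\beta/n\big)^s .
\]
\end{lemma}

\begin{proof}
We argue along an arbitrary sequence of admissible choices. By the orthogonality of characters and Lindeberg's theorem, $\Lambda/\sqrt n$ converges in law to a standard Gaussian vector in $\F^s$. Its density at the origin is $g_0=\pi^{-s}$ if $\beta=2$, and $g_0=(2\pi)^{-s/2}$ if $\beta=1$.

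Let $f$ be a continuous integrable function on $\F^s$ whose Fourier transform has compact support. By Fourier inversion,
\[
\E f(\Lambda/r)=r^{\beta s}\int\widehat f(rw)\,\E e^{2\pi i\re(w\cdot\Lambda)}\,dw .
\]
The integrand vanishes for $|w|>C/r$. Proposition \ref{prop:key} covers this range; in the case $s=1$, $r\geq\rho_n/\sqrt n$ we use that $R_d\geq n/\rho_n$, by Lemma \ref{lem:div}. So, by Lemma \ref{lem:char} and \eqref{eq:split}, the region $|w|>T/\sqrt n$ contributes at most $Cn^{-\beta s/2}(e^{-cT^2}+o(1))$ to the integral. In the region $|w|\leq T/\sqrt n$ we rescale, and use the convergence in law and $r/\sqrt n\to0$. Letting $T\to\infty$ gives
\[
(\sqrt n/r)^{\beta s}\,\E f(\Lambda/r)\longrightarrow g_0\int f .
\]

The indicator of a product of unit balls of $\F$ lies between two such functions with arbitrarily close integrals. To see this, take smooth compactly supported upper and lower approximations, and truncate their Fourier transforms smoothly. The resulting errors are small in the Schwartz topology. They are thus bounded by a small multiple of one fixed positive function of the same class with polynomial decay, such as a product of sums of two shifted Fej\'er kernels. Finally, $g_0$ times the volume of the product of unit balls is $(2a_\beta)^s$.
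\end{proof}

\begin{lemma}[Two small eigenvalues]\label{lem:pair}
Let $k_1\neq k_2$ in $(0,n/2)$ have large order, and let $r\geq\rho_n/\sqrt n$. Then
\[
\Prob{|\lambda_{k_1}|\leq r,\ |\lambda_{k_2}|\leq n^{-5}}\leq Cr^\beta n^{-5\beta}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:esseen} to $(\lambda_{k_1}/r,n^5\lambda_{k_2})$, and use Lemma \ref{lem:char}. It suffices to show that the integral of $e^{-bM(w)}$ over $|w_1|\leq K/r$, $|w_2|\leq Kn^5$ is bounded. For the part $|w_1|\leq n^8$ this follows from Proposition \ref{prop:key}(b). Suppose now that $|w_1|>n^8$.

Let $d_1,d_2$ be the two orders. Choose $h_0$ with $\zeta_2^{h_0}=e^{2\pi i/d_2}$. The integers $h_0$ and $h_0+d_2$ are coprime, so one of them, say $h$, satisfies $\zeta_1^h\neq1$. The numbers $\mu_i=|1-\zeta_i^h|^2$ satisfy $n^{-2}\leq\mu_1\leq4$ and $\mu_2\leq Cn^{-1.8}$.

The cyclic operator $(x_j)\mapsto(2x_j-x_{j+h}-x_{j-h})$ maps $\Z^n$ into itself, has norm at most $4$, and sends $x(w_1,w_2)$ to $x(\mu_1w_1,\mu_2w_2)$. We apply it four times and put $v=\mu_1^4w_1$. Note that $\sqrt{M(w)}$ is the distance from $x(w)$ to $\Z^n$, and that $\|x(0,\mu_2^4w_2)\|_2\leq1$. Hence
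\[
\sqrt{M(v,0)}\leq256\sqrt{M(w)}+1,\qquad1\leq|v|\leq256K/r\leq R_{d_1}.
\]
Thus $M(w)\geq cM(v,0)-1$. After the change of variable $w_1\mapsto v$, this part of the integral is at most $n^C(e^{-cn}+J_{cb}(R_{d_1}))$, where $J$ refers to the single frequency $k_1$. By Proposition \ref{prop:key}(a) this is $o(1)$.
\end{proof}

\noindent{\bf End of the proof.}
For $\varepsilon\leq\rho_n$ the asymptotic formulas follow from \eqref{eq:upper}, so let $\varepsilon\geq\rho_n$. Let $N$ be the number of frequencies $k\in(0,n/2)$ of large order with $|\lambda_k|\leq r$. At most $n^{0.9+o(1)}$ frequencies have small order, so $(\frac12+o(1))n$ have large order. We claim that
\begin{equation}\label{eq:N}
\Prob{N\geq1}=(1+o(1))\big(1-e^{-a_\beta\varepsilon^\beta}\big)\qquad\text{uniformly in }\varepsilon\geq\rho_n .
\end{equation}
It suffices to check this along sequences on which $\varepsilon$ has a limit $\varepsilon_0\in[0,\infty]$.

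If $0<\varepsilon_0<\infty$, Lemma \ref{lem:llt} shows that the $s$-th factorial moment of $N$ tends to $(a_\beta\varepsilon_0^\beta)^s$. So $N$ has a Poisson limit, and \eqref{eq:N} holds. The case $\varepsilon_0=\infty$ follows by monotonicity.

If $\varepsilon_0=0$, then $\E N=(1+o(1))a_\beta\varepsilon^\beta$ by Lemma \ref{lem:llt}. When $r\geq n^{-5}$, the same lemma gives $\E N(N-1)=O(\varepsilon^{2\beta})$. When $r<n^{-5}$, Lemma \ref{lem:pair} gives $\E N(N-1)=O(\varepsilon^\beta n^{-3})$. Now \eqref{eq:N} follows from $\E N-\frac12\E N(N-1)\leq\Prob{N\geq1}\leq\E N$.

Applying \eqref{eq:one} and Lemma \ref{lem:div} to the frequencies of small order, we get
\[
0\leq\Prob{\sm\leq r}-\Prob{N\geq1}\leq\min\big\{\Prob{N=0},\ o(\varepsilon^\beta)+O(\rho_n^\beta)\big\}.
\]
Together with \eqref{eq:N}, this proves the formulas for $\sm$.

It remains to pass to $\sigma_{\min}$, for the original entries. If $\varepsilon<1$ then $r<1$, and the probability increases by at most $\pi_n$. If $\varepsilon\geq1$ the upper bound is trivial. In this range the asymptotic formula only asserts convergence in law to a continuous limit. This is unaffected, because $|\lambda_0|$ and $|\lambda_{n/2}|$ tend to infinity in probability by the Kolmogorov--Rogozin inequality. \hfill$\Box$

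\section{Condition number of a random circulant matrix}\label{sec:cond}

In this section $\xi$ has zero mean and unit variance. Put
\[
Z:=\frac{\sigma_{\max}}{\sqrt{n\log n}},\qquad z:=\sqrt{2/\beta}.
\]
By Lemma \ref{lem:max}, $Z\to z$ in $L^2$. This is not enough, since a deviation of $Z$ can be far more likely than the event we are estimating. We need the following joint bound.

\begin{lemma}[Decoupling of the extreme singular values]\label{lem:dec}
For fixed $\eta\in(0,1)$, uniformly in $\varepsilon\geq0$,
\[
\Prob{\sm\leq r(1+Z),\ |Z-z|>\eta}=o(\varepsilon^\beta+\rho_n^\beta).
\]
\end{lemma}

\begin{proof}
Choose $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$ and $z(\sqrt{\theta_1}+1-\sqrt{\theta_2})\leq\eta/3$. Give each independent entry the colour $i\in\{1,2\}$ with probability $\theta_i$, independently of everything else. Let $Z_i$ be the value of $Z$ for the matrix in which the entries of the other colour are replaced by zero. This is a matrix of the same model, with centered entries of variance $\theta_i$. So, by Lemma \ref{lem:max}(b), the events $\mathcal E_i=\{|Z_i-z\sqrt{\theta_i}|>\eta/3\}$ satisfy
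\[
\nu_n:=\max_i\E\big[(1+Z_i)^2\mathbf 1_{\mathcal E_i}\big]\longrightarrow0 .
\]

Since $|Z-Z_2|\leq Z_1$, the inequality $|Z-z|>\eta$ forces some $\mathcal E_i$ to occur. Among the colours for which it occurs, take the one with the larger $Z_i$. If $\mathcal E_{i'}$ does not occur, then $Z_{i'}\leq2$. Hence $1+Z\leq3(1+Z_i)$. It is therefore enough to estimate, for each colour $i$ and frequency $k$,
\[
p_{i,k}(r):=\Prob{|\lambda_k|\leq3r(1+Z_i),\ \mathcal E_i}.
\]

Condition on all the colours and on the entries of colour $i$. This fixes $Z_i$ and $\mathcal E_i$. A ball of radius $3r(1+Z_i)$ in $\F$ is covered by $C(1+Z_i)^2$ balls of radius $r$. Applying \eqref{eq:esseen} to the remaining entries, we get
\[
p_{i,k}(r)\leq Cr^\beta\int_{|w|\leq1/r}\E\big[(1+Z_i)^2\mathbf 1_{\mathcal E_i}\Psi(w)\big]\,dw,\qquad\Psi(w):=\prod_{j\text{ not of colour }i}|\chi(t_j)| .
\]
The integrand is at most $\nu_n$. Moreover, $\Psi$ depends only on the colours, and $\E[Z_i^2\mid\text{colours}]\leq C$ by Lemma \ref{lem:max}(a). So the integrand is also at most
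\[
C\,\E\Psi(w)\leq Ce^{-(1-\theta_i)Q(w)}\leq C\Phi_b(w),
\]
with $b$ depending on $\eta$. Let $d$ be the order of $k$. For $r\geq K/R_d$, \eqref{eq:split} and Proposition \ref{prop:key}(a) give
\[
p_{i,k}(r)\leq Cr^\beta\left(\int_\F\min\{\nu_n,e^{-cn|w|^2}\}\,dw+e^{-n^c}\right)=o\big((r/\sqrt n)^\beta\big).
\]
By monotonicity, $p_{i,k}(r)=o\big(\varepsilon^\beta/n+(\sqrt nR_d)^{-\beta}\big)$ for all $r\geq0$, uniformly in $k$. We sum over $i$ and $k$ and use Lemma \ref{lem:div}.
\end{proof}

\noindent{\bf Proof of Theorems \ref{thm:cond} and \ref{thm:condsym}.}
Take $\varepsilon=1/t$. The events in the theorems are $\{\sigma_{\min}\leq rZ\}$ and $\{\sm\leq rZ\}$, and the main term is $1-\exp(-a_\beta(z\varepsilon)^\beta)$. By Theorems \ref{thm:min} and \ref{thm:minsym} and Slutsky's theorem, both probabilities differ from the main term by $o(1)$. This is uniform in $\varepsilon$, because the limit law is continuous. The case $\varepsilon\geq\frac12$ follows.

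Let $\varepsilon<\frac12$ and fix $\eta\in(0,1)$. Lemma \ref{lem:dec}, applied with $2\varepsilon$, gives
\[
\Prob{\sm\leq(z-\eta)r}-o(\varepsilon^\beta+\rho_n^\beta)\leq\Prob{\sm\leq rZ}\leq\Prob{\sm\leq(z+\eta)r}+o(\varepsilon^\beta+\rho_n^\beta).
\]
By Theorems \ref{thm:min} and \ref{thm:minsym}, both outer expressions equal
\[
(1+O(\eta)+o(1))\big(1-e^{-a_\beta(z\varepsilon)^\beta}\big)+O(\rho_n^\beta),
\]
with implied constants independent of $\eta$. Since $\eta$ is arbitrary, this proves the formulas for $\kappa^*$.

Finally, as $r\leq\varepsilon$,
\[
0\leq\Prob{\sigma_{\min}\leq rZ}-\Prob{\sm\leq rZ}\leq\pi_n+\Prob{Z\geq1/\varepsilon}.
\]
If $Z\geq1/\varepsilon>2$, then $|Z-z|\geq1/(4\varepsilon)$. So the last probability is at most $16\varepsilon^2\E(Z-z)^2=o(\varepsilon^\beta)$. This proves the formulas for $\kappa$. \hfill$\Box$

\appendix

\section{The maximum singular value}\label{app:max}

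\begin{lemma}\label{lem:max}
Consider a non--symmetric or symmetric circulant matrix whose free entries $U_j$ are independent and centered, and let $Z=\sigma_{\max}/\sqrt{n\log n}$.
\begin{enumerate}
\item[(a)] If all variances are at most $v$, then $\E Z^2\leq Cv$, with $C$ absolute.
\item[(b)] If the $U_j$ have a common law, independent of $n$, with variance $v$, then $Z\to\sqrt{2v/\beta}$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetrization we may multiply the $U_j$ by independent random signs, at the cost of a factor $4$. Given the $U_j$, the real and imaginary parts of the eigenvalues are then sub--Gaussian with variance proxy at most $4\sum_jU_j^2$. The conditional expectation of their maximal square is thus at most $C\log n\sum_jU_j^2$.

(b) For entries with a moment of order greater than $2$, convergence in probability follows from the Gumbel limits of Davis and Mikosch \cite{DM} in the non--symmetric case and of Bryc and Sethuraman \cite{BS} in the symmetric case. For bounded entries, Hoeffding's inequality gives $\sup_n\E Z^4<\infty$, so the convergence holds in $L^2$. In general, write $U_j$ as the sum of a bounded centered variable and a centered variable of arbitrarily small variance, and apply (a) to the second one.
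\end{proof}

\section{Arithmetic properties}\label{app:arith}

\subsection{The sum over the frequencies}

\begin{lemma}\label{lem:div}
Every large order $d$ satisfies $R_d\geq n/\rho_n$. If $d(k)$ denotes the order of $k$, then
\[
\sum_{0<k<n/2}(\sqrt nR_{d(k)})^{-\beta}\leq2\rho_n^\beta .
\]
\end{lemma}

\begin{proof}
If $n$ is a prime or twice a prime, every order is at least $n/2$. Then $R_d\geq n/\rho_n$ because $\gamma<\delta$, and both claims follow.

In the other cases $q\leq\sqrt n$. So $\log(1/\rho_n)\leq\sqrt n\log n$, while $\log R_d\geq n^{0.8}$ for large orders. This gives the first claim, and shows that large orders contribute at most $\rho_n^\beta$ to the sum.

Let $d$ be a small order. It is divisible by $4$ or by an odd prime, and $q$ is the least such divisor of $n$. Hence $\varphi(d)\geq\varphi(q)$. At most $\varphi(d)\leq n^{\gamma\beta\varphi(d)/4}$ frequencies have order $d$, and $d\leq n^\gamma\varphi(d)$. Their total contribution is therefore at most
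\[
\left(\frac{n^{1-4\gamma}}{\varphi(d)}\right)^{-\beta\varphi(d)/4}\leq\left(\frac{n^{1-4\gamma}}q\right)^{-\beta\varphi(q)/4}.
\]
Here we used that $x\log(n^{1-4\gamma}/x)$ increases on $[1,n^{0.9}]$, since $\gamma<1/40$. The number of divisors of $n$ is at most $n^{\gamma/2}\leq n^{\gamma\beta\varphi(q)/4}$. So all small orders together contribute at most $(n^{1-5\gamma}/q)^{-\beta\varphi(q)/4}$. This is at most $\rho_n^\beta$, because $n^{5\gamma}\leq(n/q)^{10\gamma}=(n/q)^\delta$.
\end{proof}

\subsection{Proof of the bounds in Remark \ref{rem:sharp}}
We use the same source of singularity as Meckes \cite{Mec}. Let $n$ be odd and composite, and let the entries be random signs. Then $q$ is prime and $m=n/q\geq\sqrt n$ is odd. Put $S_i=\sum_{j\equiv i\ (\mathrm{mod}\ q)}\xi_j$. The eigenvalue $\lambda_m=\sum_{i<q}S_i\omega^{mi}$ vanishes if all the $S_i$ are equal.

The variables $S_0,\ldots,S_{\beta(q-1)/2}$ are independent, and in the symmetric case $S_{q-i}=S_i$. The sum $S_0$ is odd and has variance at most $2m$, so $|S_0|\leq2\sqrt m$ with probability at least $\frac12$. Each of the other sums consists of $m$ independent signs. It takes any given odd value in $[-2\sqrt m,2\sqrt m]$ with probability at least $c/\sqrt m$. Hence
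\[
\Prob{\sm=0}\geq\tfrac12\big(c/\sqrt m\big)^{\beta(q-1)/2}=(n/q)^{-(1+o(1))\beta\varphi(q)/4}.
\]
\hfill$\Box$

\end{document}
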